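# Optimal U-Calibration in Every Metric Space by Bayesian Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-calibrated forecaster must have low regret under a proper loss that it is never told. The Bayesian bootstrap is known to have regret at most $6\sum_i\sqrt{n_i}$, where $n_i$ counts the occurrences of outcome $i$. This bound is linear in the horizon $T$ when no outcome repeats. We replace it by a multiscale bound on an arbitrary outcome space. Let $S(\varepsilon)$ be the minimum of $\sum_Q\sqrt{|Q|}$ over partitions of the rounds into groups $Q$ whose outcomes the loss distinguishes by at most $\varepsilon$. For every proper loss in $[-1,1]$, the same forecaster has expected regret at most

$$288\int_0^1S(\varepsilon)\,d\varepsilon .$$

The bound is optimal in every geometry. For each metric space of diameter one, its maximum equals, up to universal constants, the minimax regret for losses that are Lipschitz in an unknown feature with values in that space. For Hölder losses of exponent below one, knowing the loss does not improve the rate. The forecaster also attains the known-loss rate for every order of smoothness in every dimension. The upper bound chains the Hessian of a smoothed Bayes risk. The lower bound schedules the outcomes so that an agent can use its whole Lipschitz budget at every scale.

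## 1 Introduction

An agent who acts on a probability forecast by best response incurs a proper loss. U-calibration seeks forecasts with low regret for all such agents (Kleinberg et al., 2023). With $K\le T$ outcomes, the worst bounded loss costs $\Theta(\sqrt{KT})$ (Luo et al., 2024). Dewasurendra (2026a) showed that the Bayesian bootstrap has regret at most $6\sum_i\sqrt{n_i}$, and logarithmic regret for losses that are smooth in the forecast. Frongillo et al. (2026b) then showed that a smoothed variant is within a factor $O(K\log T)$ of optimal for each proper loss.

These worst-case bounds pay for every distinct outcome. Yet an outcome may be a price, a location or a long record, and each agent may care about only a few of its features. Different agents regard different outcomes as close. The forecaster therefore has no common grid on which to round them.

We show that no rounding is needed. The Bayesian bootstrap never examines the outcomes that it reweights, but it adapts optimally to the geometry of each agent.

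The earlier proof compares Dirichlet laws in total variation. That distance is one whenever the new outcome is fresh. We instead approximate the new outcome by combinations of past outcomes at successively finer resolutions. The Hessian of the smoothed Bayes risk is symmetric, so each refinement is charged only against the approximation error that remains.

**Contributions.** Theorem 1 gives the multiscale bound for every bounded proper loss. It also lowers the constant $6$ in the count bound to the best possible value $2$. Theorem 2 matches the multiscale bound in every metric space, against all forecasters. Theorem 3 compares it with forecasters that know the loss. In particular, Lipschitz losses of two unknown features have minimax regret $\Theta(\sqrt T\log T)$, while each such loss admits $O(\sqrt{T\log T})$ when known. Theorem 4 gives tight rates for all higher orders of smoothness.

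**Scope.** As in the papers above, we bound expected regret for each fixed loss. We do not move the supremum over losses inside the expectation. Constants other than $2$ are not optimized.

## 2 Setting and Prior Bounds

Let $\mathcal Y$ be a measurable space with measurable singletons, for example $[K]$. In round $t$ the forecaster announces a probability measure $P_t$ on $\mathcal Y$ and then sees $y_t$. A measurable loss $\ell(p,y)\in[-1,1]$ is *proper* if $p=q$ minimizes $\int\ell(p,y)\,dq(y)$ for every $q$. All losses below are of this kind. For a fixed sequence,

$$\mathrm{Reg}_\ell(T)=\mathbb E\sum_{t=1}^T\ell(P_t,y_t)-\min_p\sum_{t=1}^T\ell(p,y_t).$$

Let $V_T(\ell)$ be the minimax regret when the forecaster knows $\ell$ and $T$. A finite family of functions $f:\mathcal Y\to[-1,1]$ defines a proper *best-response loss* $\ell(p,y)=f_p(y)$, where $f_p$ is the first member minimizing $\int f\,dp$. The letters $c,C$ denote positive universal constants unless stated otherwise.

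For a pseudometric $\rho$ and a sequence $y_{1:T}$, define

$$S(\varepsilon)=\min\sum_Q\sqrt{|Q|},\qquad \Psi_\rho(y_{1:T})=\int_0^1S(\varepsilon)\,d\varepsilon .$$

The minimum is over partitions of $[T]$ into cells $Q$ with $\rho(y_s,y_t)\le\varepsilon$ for all $s,t\in Q$. Grouping equal outcomes shows that $\Psi_\rho\le\sum_i\sqrt{n_i}$. For a metric space $(M,\rho)$, let $\Psi_T(M,\rho)$ be the supremum of $\Psi_\rho$ over $M^T$.

For example, for $T\ge2$ and with constants depending on $d$,

$$\Psi_T([0,1]^d,\|\cdot\|_\infty)\asymp\sqrt T\ \ (d=1),\qquad \sqrt T\log T\ \ (d=2),\qquad T^{1-1/d}\ \ (d\ge3).\tag{1}$$

Indeed, Cauchy–Schwarz gives $S(\varepsilon)^2\le T\min\{T,\lceil1/\varepsilon\rceil^d\}$. On a regular grid, the bound $S(\varepsilon)\ge T/\max_Q\sqrt{|Q|}$ has the same order.

**Table 1.** Per-loss expected regret of loss-agnostic forecasters.

| Method | Bound | Outcome space |
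|---|---|---|
| Geometric perturbations (Luo et al., 2024) | $4\sqrt{KT}$ | $[K]$ |
| Self-concordant noise (Frongillo et al., 2026a) | $\widetilde O(K^{5/4}\sqrt T)$ | $[K]$ |
| Bayesian bootstrap (Dewasurendra, 2026a,b) | $6\sum_i\sqrt{n_i}$ and $4\sqrt{KT}$ | $[K]$ |
| Smoothed bootstrap (Frongillo et al., 2026b) | $O(K\log T)\,V_T(\ell)$ | $[K]$, $K\le T$ |
| Bayesian bootstrap, this paper | $\min\{288\Psi_\rho,\ 2\sum_i\sqrt{n_i}\}$ | Arbitrary |

**Adjacent work.** Multiscale sums of square roots of cell masses are classical bounds for empirical Wasserstein distances (Dudley, 1969; Weed and Bach, 2019). Chaining also gives online rates for a known class (Rakhlin et al., 2015; Cesa-Bianchi et al., 2017), and it can adapt to unknown smoothness (Liautaud et al., 2025). Terenin and Negrea (2025) study Gaussian-process perturbations on a known action space. These learners know the geometry and choose their own actions. Our forecaster knows neither the features nor the actions. We credit borrowed techniques where they are used.

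## 3 The Forecaster and Its Guarantees

**Algorithm.** Let $P_1$ be arbitrary. For $t\ge2$, draw fresh independent $W_{t,s}\sim\mathrm{Exp}(1)$ and announce

$$P_t=\frac{\sum_{s<t}W_{t,s}\,\delta_{y_s}}{\sum_{s<t}W_{t,s}}.\tag{BB}$$

This is the bootstrap of Rubin (1981). On $[K]$ it is exactly the forecaster of Dewasurendra (2026a), so its $O(\beta\log T)$ bound for $\beta$-smooth losses continues to hold.

**Theorem 1 (Multiscale guarantee).** *Let $\ell$ be any proper loss in $[-1,1]$. Let $\rho$ be the pseudometric $\sup_p|\ell(p,y)-\ell(p,y')|$, or any larger one. For every outcome sequence, (BB) satisfies*

$$\mathrm{Reg}_\ell(T)\le\min\Big\{288\,\Psi_\rho(y_{1:T}),\ \ 2\sum_i\sqrt{n_i}\Big\}.$$

*Against a nonanticipating adaptive adversary, the same holds with the expectation of the right side.*

For a metric space $(M,\rho)$, let $\mathcal L(M)$ consist of the proper losses for which some feature map $\phi:\mathcal Y\to M$ satisfies

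$$|\ell(p,y)-\ell(p,y')|\le\rho(\phi(y),\phi(y'))\qquad\text{for all }p,y,y'.$$

The map may depend on the loss.

**Theorem 2 (Minimax rate in every metric space).** *Let $(M,\rho)$ have diameter one and let $T\ge1$. Suppose $\mathcal Y$ is infinite, or finite and large enough in terms of $M$ and $T$. Then*

$$c\,\Psi_T(M,\rho)\ \le\ \inf_{\mathcal A}\ \sup_{y_{1:T},\ \ell\in\mathcal L(M)}\mathrm{Reg}^{\mathcal A}_\ell(T)\ \le\ 288\,\Psi_T(M,\rho).$$

*The infimum is over all randomized forecasters, which may know $M$ and $T$. The upper bound is attained by (BB) for all $M$ and $T$ at once.*

No doubling or regularity assumption is made. The next result measures what knowledge of the loss can save.

**Theorem 3 (Known losses).** *Let $\mathcal Y=(M,\rho)$ have diameter one.*

1. *For each $\alpha\in(0,1)$ and $T$, some proper loss with $|\ell(p,y)-\ell(p,y')|\le\rho(y,y')^\alpha$ has $V_T(\ell)\ge c(1-\alpha)\Psi_T(M,\rho^\alpha)$.*
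2. *For $\alpha=1$, the same holds with $1/\log(eT)$ in place of $1-\alpha$.*
3. *On $[0,1]^2$, every proper loss that is $1$-Lipschitz in the outcome has $V_T(\ell)\le C\sqrt{T\log(eT)}$.*

By (1), part 3 shows that the factor in part 2 cannot be replaced by a constant.

A metric does not capture smoothness of order above one. For $\gamma>0$, let $\mathcal H_d^\gamma$ contain the functions $f:[0,1]^d\to[-1,1]$ that, on every axis-parallel subcube of side $h$, are uniformly within $h^\gamma$ of a polynomial of degree at most $\lfloor\gamma\rfloor$. This is a Hölder–Zygmund ball. By Taylor's theorem, it contains a fixed multiple of the usual Hölder ball.

**Theorem 4 (Every order of smoothness).** *Suppose that for some $\phi:\mathcal Y\to[0,1]^d$, every $\ell(p,\cdot)$ equals $f_p\circ\phi$ with $f_p\in\mathcal H^\gamma_d$. For $T\ge2$, (BB) satisfies*

$$\mathrm{Reg}_\ell(T)\le C_{\gamma,d}\cdot\begin{cases}\sqrt T,&\gamma>d/2,\\ \sqrt T\log T,&\gamma=d/2,\\ T^{1-\gamma/d},&\gamma<d/2.\end{cases}$$

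*For each $T$, some such loss on $\mathcal Y=[0,1]^d$ has $V_T(\ell)$ at least $c_{\gamma,d}$ times the same rate.*

Sections 4–6 prove Theorem 1. The supplement proves the remaining statements.

## 4 Chained Stability

Fix $\ell$ and $y_{1:T}$. We work in the finite-dimensional space of signed measures on $\{y_1,\dots,y_T\}$ and write $x_t=\delta_{y_t}$. Let $\mathcal C$ be the closed convex hull of the functions $\ell(p,\cdot)$ restricted to these outcomes. Define

$$H(\nu)=\min_{a\in\mathcal C}\langle a,\nu\rangle,\qquad \|\nu\|=\max_{a,a'\in\mathcal C}\langle a-a',\nu\rangle .$$

The Bayes risk $H$ is concave and positively homogeneous. The seminorm satisfies $\|x_t\|\le2$ and $\|x_t-x_s\|\le2\rho(y_t,y_s)$.

For $I\subseteq[T]$, define the cost of reproducing $x_t$ from earlier rounds of $I$ by

$$\kappa^I_t(\varepsilon)=\inf\Big\{\|w\|_2:\ \Big\|x_t-\sum_{s\in I,\,s<t}w_sx_s\Big\|\le\varepsilon\Big\}.$$

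This function is nonincreasing and vanishes at $\varepsilon=2$. The infimum is attained when it is finite.

We first treat weights with the gamma density $g(w)=\frac{27}2w^2e^{-3w}$. This density vanishes at zero. Its score $g'/g=2/w-3$ has mean zero and variance $9$. Bounding a smoothed Hessian through the score follows Abernethy et al. (2014). The chaining step is (4) below.

**Lemma 5 (Chained update).** *Let $G=\nu_0+\sum_{s\in I,s<t}W_sx_s$, where $\nu_0$ is fixed and the $W_s$ are independent with density $g$. Let $a=a(G)\in\mathcal C$ satisfy $\langle a,G\rangle=H(G)$. For an independent $W\sim\mathrm{Exp}(1)$,*

$$\mathbb E\big[H(G)+W\langle a,x_t\rangle-H(G+Wx_t)\big]\le36\int_0^2\min\{1,\kappa_t^I(\varepsilon)\}\,d\varepsilon.\tag{2}$$

*Proof.* Write $Xw=\sum_{s\in I,s<t}w_sx_s$, $F(\nu)=\mathbb EH(G+\nu)$ and $\bar a=\mathbb Ea$. Then $\bar a\in\mathcal C$ is a supergradient of $F$ at zero.

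Let $\widetilde H$ be a Gaussian mollification of $H$, and define $\widetilde F$ accordingly. The gradient of $\widetilde H$ lies in $\mathcal C$. Let $J$ be the Hessian of $\widetilde F$ at an arbitrary point $\nu$. Integration by parts in each weight gives

$$b^\top JXw=-\mathbb E\Big[\langle\nabla\widetilde H(G+\nu),b\rangle\sum_sw_s\frac{g'}{g}(W_s)\Big].$$

The first factor lies in an interval of length $\|b\|$. The second has mean zero and variance $9\|w\|_2^2$. Hence

$$|b^\top JXw|\le\tfrac32\|b\|\,\|w\|_2.\tag{3}$$

Set $\sigma_k=2^{1-k}$ and $\kappa_k=\kappa_t^I(\sigma_k)$. Fix $m\ge0$ with $\kappa_m\le1$. For $k\le m$, let $w^{(k)}$ attain $\kappa_k$, so that $w^{(0)}=0$. Put $v=Xw^{(m)}$ and $e_k=v-Xw^{(k)}$. Then $e_0=v$, $e_m=0$ and $\|e_k\|\le2\sigma_k$. Since $J$ is symmetric,

$$v^\top Jv=\sum_{k=1}^m(e_{k-1}+e_k)^\top JX\big(w^{(k)}-w^{(k-1)}\big).\tag{4}$$

Now (3) gives $|v^\top Jv|\le B$, where $B=18\sum_{k=1}^m\sigma_k\kappa_k$.

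This holds at every point and for every mollification. Passing to the limit, $u\mapsto F(uv)$ is concave and $u\mapsto F(uv)+Bu^2/2$ is convex. The first function is therefore differentiable, and

$$F(uv)\ge F(0)+u\langle\bar a,v\rangle-Bu^2/2 .$$

For $u\ge0$, superadditivity of $H$ gives

$$F(ux_t)\ge F(uv)+uH(x_t-v)\ge F(uv)+u\langle\bar a,x_t-v\rangle-u\sigma_m .$$

As $\mathbb EW=1$ and $\mathbb EW^2=2$, the left side of (2) is at most $\sigma_m+B$.

For $k\le m$, the integral in (2) over $[\sigma_{k+1},\sigma_k]$ is at least $\sigma_k\kappa_k/2$. If there is a largest admissible $m$, choose it. The integral over $[0,\sigma_{m+1}]$ then equals $\sigma_m/2$. Otherwise let $m\to\infty$. In both cases (2) follows. □

## 5 Splitting the Exponential Weights

The exponential density jumps at zero, so Lemma 5 does not apply to it directly. However, $g(w)\le2e^{-w}$. An exponential weight can thus be generated by tossing a fair coin and sampling either from $g$ or from the density $2e^{-w}-g(w)$. This is the usual splitting device (Nummelin, 1978). Define

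$$\Gamma(\varepsilon)=\max_{I\subseteq[T]}\ \sum_{t\in I}\min\{1,\kappa^I_t(\varepsilon)\}.$$

**Lemma 6 (Regret from reproduction costs).** *The forecaster (BB) satisfies $\mathrm{Reg}_\ell(T)\le72\int_0^2\Gamma(\varepsilon)\,d\varepsilon$.*

*Proof.* Expected regret depends only on the marginal laws of the forecasts. We may therefore use a single sequence of exponential weights. Put $G_t=\sum_{s\le t}W_sx_s$, let $P_t$ be the normalization of $G_{t-1}$ for $t\ge2$, and set $a_t=\ell(P_t,\cdot)$. Properness gives $\langle a_t,G_{t-1}\rangle=H(G_{t-1})$, which also holds at $G_0=0$. Let

$$d_t=\mathbb E\big[H(G_{t-1})+W_t\langle a_t,x_t\rangle-H(G_t)\big].$$

We telescope and apply Jensen's inequality, as in Dewasurendra (2026b):

$$\sum_td_t=\sum_t\mathbb E\,\ell(P_t,y_t)-\mathbb EH(G_T)\ge\sum_t\mathbb E\,\ell(P_t,y_t)-H\Big(\sum_tx_t\Big)=\mathrm{Reg}_\ell(T).\tag{5}$$

Let $I$ be the set of rounds whose coin selects $g$. Condition on the coins before round $t$ and on the earlier weights outside $I$. Lemma 5 gives $d_t\le36\,\mathbb E\int_0^2\min\{1,\kappa_t^I\}$. The event $t\in I$ has probability $1/2$ and is independent of $\kappa^I_t$. Thus

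$$d_t\le72\,\mathbb E\Big[\mathbf 1\{t\in I\}\int_0^2\min\{1,\kappa_t^I(\varepsilon)\}\,d\varepsilon\Big].$$

Sum over $t$. □

## 6 Proof of the Main Theorem

Take a partition attaining $S(\varepsilon)$ and fix $I$. Suppose $t\in I\cap Q$ has $j\ge1$ predecessors in $I\cap Q$. Uniform weights on them show that $\kappa_t^I(2\varepsilon)\le j^{-1/2}$. The cell $Q$ therefore contributes at most $1+\sum_{j=1}^{|Q|-1}j^{-1/2}\le2\sqrt{|Q|}$. Hence $\Gamma(2\varepsilon)\le2S(\varepsilon)$, and Lemma 6 gives

$$\mathrm{Reg}_\ell(T)\le288\,\Psi_\rho(y_{1:T}).$$

For the count bound, consider the concave function $u\mapsto H(G_{t-1}+ux_t)$. Almost everywhere, its derivative is the loss on $y_t$ of the normalization of $G_{t-1}+ux_t$. Integrating against $\Pr(W_t>u)=e^{-u}$ gives

$$d_t=\mathbb E\,\ell(P_t,y_t)-\mathbb E\,\ell(P_{t+1},y_t).$$

Suppose $y_t$ has occurred $j\ge1$ times before. The laws of $G_{t-1}$ and $G_t$ differ in one independent coordinate, which changes from $\mathrm{Gamma}(j,1)$ to $\mathrm{Gamma}(j+1,1)$. These densities cross at $j$, so their total variation distance is

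$$\frac{j^je^{-j}}{j!}\le\frac1{\sqrt{2\pi j}}\le\frac1{(1+\sqrt2)\sqrt j}\le\sqrt{j+1}-\sqrt j .$$

Thus $d_t\le2(\sqrt{j+1}-\sqrt j)$, and this is trivial for $j=0$. Summing in (5) gives $2\sum_i\sqrt{n_i}$.

Both bounds hold for the sum of conditional expected losses along every outcome path. Because (BB) uses fresh weights, taking expectations gives the adaptive statement. This proves Theorem 1. Applying it to the pseudometric $\rho(\phi(y),\phi(y'))$ gives the upper bound in Theorem 2. □

No forecaster improves the constant $2$ uniformly in $K$ and $T$. At $T=1$, the best-response loss of the functions $1-2\cdot\mathbf 1\{y=i\}$ has regret $2-2/K$ on a uniform outcome.

## 7 Discussion

One random reweighting of the past supplies the right amount of noise at every scale of every metric. Theorem 2 shows that, when the features are hidden, no forecaster does better by more than a universal factor.

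Two questions remain. Suppose the forecaster knows the metric on outcomes but not the loss. Our results then give the rate for Hölder exponents below one, but only up to a logarithmic factor for Lipschitz losses. Also, our optimality statements concern classes of losses. They do not say that (BB) matches $V_T(\ell)$ for each individual loss.

## S1 Separated Families and Known Losses

In Sections S1–S3, fix $z_{1:T}\in M^T$ attaining at least half of the relevant supremum $\Psi_T$. Regard $\mathcal X=[T]$ as a pseudometric space with distances $\rho(z_s,z_t)$. Put $\varepsilon_k=5^{-k}$ and $S_k=S(\varepsilon_k)$. Since the diameter is at most one, $S_k=\sqrt T$ for $k\le0$.

**Lemma 7 (Separated families).**

1. *If sets $A\subseteq\mathcal X$ are at pairwise distance greater than $\varepsilon$, then $\sum_A\sqrt{|A|}\le S(\varepsilon)$.*
2. *For each $k\ge1$, there is a family $\mathcal B_k$ of nonempty sets of diameter at most $\varepsilon_k$, at pairwise distance greater than $\varepsilon_k$, with the following property. The sums $\Pi_k=\sum_{A\in\mathcal B_k}\sqrt{|A|}$ satisfy, for all $\alpha\in(0,1]$,*

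$$\Psi_{\rho^\alpha}(z_{1:T})\le4\alpha\sum_{k\ge1}\varepsilon_k^\alpha S_k\le100\alpha\sum_{k\ge1}\varepsilon_k^\alpha\Pi_k.\tag{6}$$

*Proof.* A cell of diameter at most $\varepsilon$ meets at most one of the sets. Part 1 follows by subadditivity of the square root.

For part 2, start from a partition attaining $S_k$. Put a largest remaining cell $A$ into $\mathcal B_k$, and remove all remaining cells within distance $\varepsilon_k$ of it, including $A$. Let $U_A$ be their union, and repeat. Each $U_A$ has diameter at most $5\varepsilon_k$, and $|U_A|\le\sqrt{|A|}\sum_{Q\subseteq U_A}\sqrt{|Q|}$. By Cauchy–Schwarz,

$$S_{k-1}\le\sum_A\sqrt{|U_A|}\le\sqrt{\Pi_kS_k}.$$

Multiply by $\varepsilon_{k-1}^\alpha\le5\varepsilon_k^\alpha$, sum over $k\ge2$, and apply Cauchy–Schwarz again. This gives the second inequality of (6). The first follows from monotonicity of $S$ and $\varepsilon_{k-1}^\alpha-\varepsilon_k^\alpha\le4\alpha\varepsilon_k^\alpha$. □

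The next lemma is the standard lower bound from independent outcomes.

**Lemma 8 (Independent outcomes).** *Let $\psi_1,\dots,\psi_N$ take values in $[-1,1]$ and have mean zero under a probability measure $\mu$. Let $b_j\ge0$, and suppose all sums $\sum_j\pm b_j\psi_j$ take values in $[-1,1]$. With $v_j=T\int\psi_j^2\,d\mu$, their best-response loss satisfies*

$$V_T(\ell)\ge\sum_j\frac{b_jv_j}{\sqrt{3v_j+1}}.$$

*Proof.* Draw the outcomes independently from $\mu$. Every forecaster has expected loss zero. The comparator has loss $-\sum_jb_j|\xi_j|$, where $\xi_j=\sum_t\psi_j(y_t)$. We have $\mathbb E\xi_j^2=v_j$ and $\mathbb E\xi_j^4\le3v_j^2+v_j$. The claim follows from Hölder's inequality in the form

$$\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}.\tag{7}$$

□

*Proof of Theorem 3.* Choose $a,a'\in M$ at distance at least $1/2$, and set

$$\mu=\frac1{2T}\sum_t\delta_{z_t}+\frac14(\delta_a+\delta_{a'}).$$

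For $A\in\mathcal B_k$, define $g_A(y)=(1-2\min_{t\in A}\rho(y,z_t)/\varepsilon_k)_+$. This function equals one on a set of mass at least $|A|/(2T)$. It vanishes at $a$ or at $a'$, because its support has diameter at most $2/5$. Thus $T\operatorname{Var}_\mu g_A\ge|A|/8$. For the centered function $\psi_A=g_A-\int g_A\,d\mu$, the ratio $v/\sqrt{3v+1}$ is therefore at least $\sqrt{|A|}/10$.

At one scale, the sets $\{g_A>0\}$ are disjoint. A signed sum of these functions changes by at most $\min\{2,4r/\varepsilon_k\}$ between points at distance $r$. Summing two geometric series gives

$$\sum_{k\ge1}\varepsilon_k^\alpha\min\{2,4r/\varepsilon_k\}\le\frac{5r^\alpha}{\alpha(1-\alpha)}.$$

Take $b_A=\alpha(1-\alpha)\varepsilon_k^\alpha/5$, over enough scales to retain half of $\sum_k\varepsilon_k^\alpha\Pi_k$. Every signed sum is $\alpha$-Hölder with constant one and has mean zero, so it lies in $[-1,1]$. Lemma 8 and (6) prove part 1.

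For part 2, use the first $m=1+\lceil\log_5T\rceil$ scales and $b_A=\varepsilon_k/(4m)$. The omitted terms of $\sum_k\varepsilon_k\Pi_k$ total at most $1/20$, while the first term is at least $1/5$. The same argument applies.

For part 3 we use Fourier smoothing, as in Bobkov and Ledoux (2021). Extend $\ell(p,\cdot)$ by reflection to a $2$-periodic function, and convolve it with a Gaussian of standard deviation $1/T$. This changes its values by $O(1/T)$. Write the result as $\langle\theta_p,\chi(y)\rangle$, where $\theta_p$ lists the Fourier coefficients of $\ell(p,\cdot)$ multiplied by $\sqrt{1+|k|^2}$. Parseval's identity and the Lipschitz bound give $\|\theta_p\|_2\le C$. Moreover,

$$\|\chi(y)\|_2^2\le C\sum_{k\in\mathbb Z^2}\frac{e^{-\pi^2|k|^2/T^2}}{1+|k|^2}\le C\log(eT).$$

Online gradient descent on a convex set of diameter $D$, with gradients of norm at most $L$, has regret $O(DL\sqrt T)$ (Zinkevich, 2003). Run it on the closed convex hull of the $\theta_p$. In each round, draw a forecast whose mean coefficient vector is within $1/T$ of the iterate. □

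## S2 Nested Pairs

Part 2 of Theorem 3 loses a logarithm because all scales share one Lipschitz constant. To remove this loss, we first extract a nested structure from the sample.

**Lemma 9 (Nested pairs).** *There are radii $r_i>0$ and regions $R_i\subseteq\mathcal X\setminus\{1\}$, for $i=1,\dots,N$, with the following properties. Each region is the disjoint union of three parts: two nonempty plateaus $A_i^+,A_i^-$ and a collar $B_i$.*

1. *The sets $A_i^+$, $A_i^-$ and $\mathcal X\setminus R_i$ are at pairwise distance at least $r_i$.*
2. *$|R_i|\le C\min\{|A_i^+|,|A_i^-|\}$.*
3. *If $i<j$ and $R_i\cap R_j\ne\emptyset$, then $r_j\le r_i/2$ and $R_j$ lies in one part of $R_i$.*
4. *$\Psi_\rho(z_{1:T})\le C\big(\sqrt T+\sum_ir_i\sqrt{|R_i|}\big)$.*

*Proof.* Let $\Sigma=\sum_{k\ge1}\varepsilon_kS_k$ and $\Lambda=5^4$. Give $A\in\mathcal B_k$ the value $\varepsilon_k\sqrt{|A|}$. By (6), $\Psi_\rho\le4\Sigma$ and the total value is at least $\Sigma/25$. Let $A^\circ$ be the set of points within distance $\varepsilon_{k+1}$ of $A$. At a fixed scale, these neighborhoods are at pairwise distance greater than $\varepsilon_{k+1}$.

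*Pruning.* Discard $A$ if $|A^\circ|>\Lambda^2|A|$. By Lemma 7(1), this removes value at most $\varepsilon_kS_{k+1}/\Lambda$ at scale $k$.

*Pairing.* Call two surviving sets of $\mathcal B_k$ compatible if their distance is at most $3\Lambda\varepsilon_k$ and their sizes differ by a factor of at most $4$. Choose a maximal matching of compatible sets.

To bound the unmatched value, repeatedly select a largest remaining unmatched set $A$, and remove all remaining unmatched sets within distance $\Lambda\varepsilon_k$ of it. Sets removed together are at pairwise distance at most $(2\Lambda+1)\varepsilon_k$. By maximality, their sizes differ by factors greater than $4$. The square roots of their sizes thus sum to at most $2\sqrt{|A|}$. The selected sets are at pairwise distance greater than $\varepsilon_{k-4}$. By Lemma 7(1), the unmatched value is at most $2\varepsilon_kS_{k-4}$.

At each scale, also discard the pair, if any, with $1\in A^\circ\cup A'^\circ$. This costs at most $2\varepsilon_k\sqrt T$. Over all scales we have lost at most $7\Sigma/\Lambda+\sqrt T$. The remaining pairs have value at least $\Sigma/50-\sqrt T$. Keep finitely many scales from the best residue class modulo $7$, retaining at least $1/14$ of their value.

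*Nesting.* Process the retained scales from fine to coarse. The region of a pair $A,A'$ at scale $k$ will lie in $A^\circ\cup A'^\circ$, which has diameter at most $2000\varepsilon_k$. Hence, when scale $k$ is processed, all finer regions have diameter at most $\delta=\varepsilon_k/20$. By induction they are nested or disjoint, so the maximal ones are disjoint.

For $E\subseteq\mathcal X$, let $\overline E$ be the union of $E$ with the maximal finer regions that meet it. Define

$$A^+=\overline A,\qquad A^-=\overline{A'},\qquad R=\overline{\{x:\rho(x,A\cup A')\le3\delta\}},\qquad r=2\delta,$$

and let $B=R\setminus(A^+\cup A^-)$. Since $4\delta=\varepsilon_{k+1}$, we have $R\subseteq A^\circ\cup A'^\circ$. Thus regions of one scale are disjoint, they avoid the point $1$, and property 2 holds with constant $5\Lambda^2$. The plateaus lie within distance $\delta$ of $A$ and $A'$, which gives property 1. Each maximal finer region is disjoint from $R$ or lies in one part. Numbering the regions from coarse to fine gives property 3. The retained value gives property 4. □

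## S3 The Lower Bound in Every Metric Space

We now prove the lower bound of Theorem 2. Each region offers the agent a slightly unfavorable bet between its plateaus, and no weighting of the past reliably exposes the bet as unfavorable. Bets whose collars overlap are never held together, which preserves the Lipschitz constant. Actions that mislead a best response also underlie the oracle lower bounds of Hazan and Koren (2016).

Use the regions of Lemma 9 and put

$$\lambda_i=\frac{|A_i^-|+|B_i|}{|A_i^+|}\in[1/C,C].$$

**Lemma 10 (Schedule).** *There are independent $Z_1,\dots,Z_T\in\mathcal X$ and rounds $t_i$ such that:*

1. *$\sum_t\Pr(Z_t=x)=1$ for every $x\in\mathcal X$.*
2. *$\Pr(Z_t\in A_i^-\cup B_i)=\lambda_i\Pr(Z_t\in A_i^+)$ for all $i$ and $t$.*
3. *Almost surely, $Z_t\notin B_i$ for $t<t_i$, and $Z_t\notin A_i^-$ for $t>t_i$.*

*Proof.* Let $\theta_i=|A_i^-|/(|A_i^-|+|B_i|)$. For $x\in R_i$, let $h_{i,x}$ be the increasing affine map from $[0,1]$ onto $[0,1]$, $[0,\theta_i]$ or $[\theta_i,1]$, according as $x$ lies in $A_i^+$, $A_i^-$ or $B_i$. Draw $x\in\mathcal X$ and $\omega\in[0,1]$ uniformly and independently. If $i_1<\dots<i_p$ index the regions containing $x$, set

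$$\tau=h_{i_1,x}\circ\dots\circ h_{i_p,x}(\omega).$$

For $x\in R_i$, let $\tau_i$ be the value of this composition started at index $i$.

We claim that $\tau_i$ is uniform on $[0,1]$ given $x\in A_i^+$, and also given $x\in A_i^-\cup B_i$. Use downward induction on $i$. Each part of $R_i$ is a disjoint union of maximal later regions and points that lie in no later region. The argument of $h_{i,x}$ is therefore uniform given each nonempty part. The choice of $\theta_i$ proves the claim. The same decomposition shows that $\tau$ is uniform.

By Lemma 9(3), there is one increasing affine map $h_i^*$ with $\tau=h^*_i(\tau_i)$ for all $x\in R_i$. Let the $Z_t$ be independent, with $Z_t$ distributed as $x$ given $\lceil T\tau\rceil=t$. Uniformity of $\tau$ gives property 1, and the claim gives property 2. Property 3 holds with $t_i=\lceil Th^*_i(\theta_i)\rceil$. □

**Actions.** Define functions on $\mathcal X$ by

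$$g_i^\pm=(r_i-\rho(\cdot,A_i^\pm))_+,\qquad u_i=\lambda_ig_i^+-g_i^-,\qquad v_i=\frac{c_0\,g_i^-}{\sqrt{|R_i|}},$$

where $c_0\le1$ is a universal constant fixed in Lemma 12. All of them vanish outside $R_i$. The function $u_i$ equals $\lambda_ir_i$ on $A_i^+$, equals $-r_i$ on $A_i^-$, and is at least $-r_i$ on $B_i$. Lemma 10(2) gives

$$\mathbb E\,u_i(Z_t)\ge0\qquad\text{for all }i,t.\tag{8}$$

Say that $i$ *blocks* $j$ if $R_j\subseteq B_i$. This forces $j>i$. A set $U\subseteq[N]$ is *admissible* if no member blocks another. Let $U^*$ consist of $U$ and all indices blocked by its members. For admissible $U$, define

$$f_U=\sum_{i\in U}u_i+\sum_{i\in U^*}v_i,\qquad b(U)=\sum_{i\in U}2^{-i}.$$

**Lemma 11 (Common Lipschitz constant).** *There is a universal $L\ge1$ such that every $f_U$ is $L$-Lipschitz and bounded by $L$.*

*Proof.* Fix $x,x'$ at distance $r$. Only regions containing $x$ or $x'$ contribute to $f_U(x)-f_U(x')$. By symmetry, it suffices to sum the absolute contributions of those containing $x$.

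These regions are nested. Each misses a plateau of the preceding one, so their sizes decrease geometrically by Lemma 9(2). The terms $v_i$ therefore contribute at most $r\sum_i|R_i|^{-1/2}\le Cr$.

Let $i_1<\dots<i_p$ be the members of $U$ whose regions contain $x$. By admissibility, each of these regions lies in a plateau of the preceding one. Let $l$ be the first index, if any, with $u_{i_l}(x)\ne u_{i_l}(x')$. Each $u_i$ is $C$-Lipschitz, so we are done if $l+1\ge p$.

Otherwise $x$ lies in a plateau of $R_{i_{l+1}}$. Also $x'\notin R_{i_{l+1}}$, since $u_{i_l}$ is constant there. Hence $r\ge r_{i_{l+1}}$. Since $|u_i|\le Cr_i$ and the radii at least halve, the terms after $l$ total at most $Cr$. The term $l$ is also at most $Cr$.

Finally, $f_U(1)=0$ and $\mathcal X$ has diameter at most one, which gives boundedness. □

**Lemma 12 (Bets cannot be avoided).** *Fix $\eta>0$, a round $t\le t_i$, and weights $w_s\ge0$ for $s<t$. Put $\mu=\sum_{s<t}w_s\delta_{Z_s}$. If $U$ minimizes $\langle f_U,\mu\rangle-\eta b(U)$ over admissible sets, then $\Pr(i\in U^*)\ge c$.*

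*Proof.* Suppose $\langle u_i+v_i,\mu\rangle\le0$ and $i\notin U^*$. Form $U'$ by adding $i$ to $U$ and deleting the members that $i$ blocks. This set is admissible. The difference $f_{U'}-f_U$ is $u_i+v_i$ plus a function supported on $B_i$, and $\mu(B_i)=0$ by Lemma 10(3). Also $b(U')>b(U)$, because the deleted indices exceed $i$. This contradicts minimality. It therefore suffices to show that $\langle u_i+v_i,\mu\rangle\le0$ with probability at least $c$.

Let $E=\{s<t:Z_s\in R_i\}$. By Lemma 10(1) and Markov's inequality, $|E|\le2|R_i|$ with probability at least $1/2$. Condition on such a set $E$, and let $w_E$ be the restriction of $w$ to it. The case $w_E=0$ is trivial.

The variables $u_i(Z_s)/r_i$, for $s\in E$, are independent. Each equals $\lambda_i$ with probability $1/(1+\lambda_i)$ and $-1$ otherwise. Thus $\xi=\langle u_i,\mu\rangle$ has mean zero, variance $\lambda_ir_i^2\|w_E\|_2^2$, and fourth moment at most $C(\mathbb E\xi^2)^2$. By (7), its negative part has mean $\mathbb E|\xi|/2\ge c(\mathbb E\xi^2)^{1/2}$. The Paley–Zygmund inequality gives a universal $c_1\in(0,1)$ with

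$$\Pr\big(\xi\le-c_1r_i\|w_E\|_2\ \big|\ E\big)\ge c_1 .$$

By Cauchy–Schwarz, $\langle v_i,\mu\rangle\le\sqrt2\,c_0r_i\|w_E\|_2$. Take $c_0=c_1/\sqrt2$. □

*Proof of the lower bound in Theorem 2.* Fix a forecaster and $K>T$ labels in $\mathcal Y$. Draw $y_1,\dots,y_T$ from these labels uniformly without replacement. Independently, draw the schedule $Z_{1:T}$ and a uniform $\eta\in(0,\eta_0)$, where $\eta_0\le1$.

Set $\pi(y_t)=Z_t$, and set $\pi(y)=1$ for all other outcomes. Let $\ell$ be the best-response loss of the functions

$$y\mapsto\frac{f_U(\pi(y))-\eta b(U)}{2L},\qquad U\text{ admissible}.$$

By Lemma 11, $\ell\in\mathcal L(M)$ with $\phi(y)=z_{\pi(y)}$. The empty set gives the zero function, so the comparator's loss is at most zero.

The forecaster sees only labels. Hence the weights $w_s=P_t(\{y_s\})$ are independent of $(Z_{1:T},\eta)$. Let $U_t$ be the minimizer in Lemma 12 for the weights with $s<t$. It is independent of $Z_t$. By (8), $v_i\ge0$, Lemma 12 and Lemma 10,

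$$\sum_t\mathbb Ef_{U_t}(Z_t)\ge c\sum_i\sum_{t\le t_i}\mathbb Ev_i(Z_t)\ge c\sum_i\frac{c_0r_i|A_i^-|}{\sqrt{|R_i|}}\ge c'\sum_ir_i\sqrt{|R_i|}.\tag{9}$$

The actual best response also depends on $m_t=P_t(\{y_t,\dots,y_T\})$, which satisfies $\mathbb Em_t\le T/(K-T)$. Mass outside $\{y_1,\dots,y_T\}$ has no effect, because $f_U(1)=0$. So the response can differ from $U_t$ only if two of the scores $\langle f_U,\mu\rangle-\eta b(U)$ are within $2Lm_t$ of each other. Distinct sets have $b$-values at least $2^{-N}$ apart, and $\eta$ is uniform and independent of $\mu$ and $m_t$. A union bound gives probability at most $4^N\cdot2^N\cdot4L\,\mathbb Em_t/\eta_0$. This tends to zero as $K\to\infty$, uniformly over forecasters.

The terms $\eta b(U)$ change the total loss by at most $\eta_0T$. If $N\ge1$, choose $\eta_0$ small and then $K$ large. By (9), the regret averaged over $(y_{1:T},Z_{1:T},\eta)$ is at least $c\sum_ir_i\sqrt{|R_i|}$. Some fixed sequence and fixed loss attain this average.

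Finally, map two labels to points of $M$ at distance at least $1/2$, and map all other outcomes to one of these points. Apply Lemma 8 to the function equal to $\pm1/4$ at the two points, with $\mu$ uniform on the two labels. This gives a second lower bound $c\sqrt T$. Lemma 9(4) combines the two bounds. □

## S4 Smoothness of Every Order

Return to the notation of Sections 4 and 5. Call rounds $t_1<\dots<t_n$ *$\varepsilon$-free* if there are $f_j\in\mathcal C-\mathcal C$ with

$$f_j(y_{t_j})>\varepsilon+\Big(\sum_{l<j}f_j(y_{t_l})^2\Big)^{1/2}\qquad(j\le n).\tag{10}$$

Let $D(\varepsilon)\le T$ be the largest such $n$. This is a variant of the eluder dimension of Russo and Van Roy (2013), and the next proof adapts their bucket argument. Grant and Leslie (2020) studied that dimension for smooth reward functions in bandits.

**Lemma 13 (Buckets).** *$\Gamma(\varepsilon)\le3\sqrt{TD(\varepsilon)}$.*

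*Proof.* Say that a set $E$ of earlier rounds *reproduces* $t$ if $\kappa_t^E(\varepsilon)\le1$. By the minimax theorem,

$$\min_{\|w\|_2\le1}\Big\|x_t-\sum_{s\in E}w_sx_s\Big\|=\max_{f\in\mathcal C-\mathcal C}\Big\{f(y_t)-\Big(\sum_{s\in E}f(y_s)^2\Big)^{1/2}\Big\}.$$

Process the rounds of $I$ in order. Skip those reproduced by the empty set, since they contribute zero. Put each other round into the first bucket that does not reproduce it. By the display, every bucket is $\varepsilon$-free and has at most $D=D(\varepsilon)$ members. If $D=0$ we are done.

A round in bucket $j+1$ is reproduced by $j$ disjoint sets. Averaging their weight vectors gives $\kappa_t^I(\varepsilon)\le j^{-1/2}$. The total is largest when the first buckets are full. It is then at most $2D\sqrt{\lceil T/D\rceil}\le3\sqrt{TD}$. □

From here on, constants may depend on $\gamma$ and $d$. Polynomials have degree at most $q=\max\{1,\lfloor\gamma\rfloor\}$.

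**Lemma 14 (Polynomials on a cube).** *Let $Q$ be a cube.*

1. *Split $Q$ into $2^{id}$ equal subcubes. There is a constant $C_1$ such that, if a finite set $E\subseteq Q$ meets more than $C_12^{id-i/q}$ of them, then $\sup_Q|\pi|\le2^i\max_E|\pi|$ for every polynomial $\pi$.*
2. *Suppose points $z_1,\dots,z_n\in Q$ and polynomials $\pi_j$ satisfy $\sup_Q|\pi_j|\le R$, $\pi_j(z_j)\ge1/2$ and $\sum_{l<j}\pi_j(z_l)^2\le4$. Then $n\le C\log(2+R)$.*

*Proof.* Rescale $Q$ to the unit cube. For part 1, normalize $\sup_Q|\pi|=1$, so that $|\nabla\pi|\le C$. If $\max_E|\pi|<2^{-i}$, then $|\pi|\le C2^{-i}$ on the union $E'$ of the subcubes meeting $E$. The inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_Q|\pi|\le\big(4d/\mathrm{vol}(E')\big)^q\sup_{E'}|\pi|$$

for measurable $E'\subseteq Q$ of positive volume. Hence $\mathrm{vol}(E')\le C_12^{-i/q}$.

Part 2 is the usual determinant argument. Write $\pi_j(z)=\langle\theta_j,\chi(z)\rangle$ in a basis of size $r=\binom{d+q}{q}$ with $\|\chi\|_2\le1$. Then $\|\theta_j\|_2\le R'=CR$. Let $A_j=R'^{-2}\,\mathrm{Id}+\sum_{l<j}\chi(z_l)\chi(z_l)^\top$. Since $\theta_j^\top A_j\theta_j\le5$, Cauchy–Schwarz gives $\chi(z_j)^\top A_j^{-1}\chi(z_j)\ge1/20$. Therefore

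$$(21/20)^n\le\det A_{n+1}/\det A_1\le(1+nR'^2)^r,$$

which implies the claim. □

Applying part 2 directly to each cell of a grid would lose a factor $\log(1/\varepsilon)$. We avoid this by showing that most cells are first visited only after many nearby cells.

**Lemma 15 (Free sequences of smooth functions).** *Under the hypothesis of Theorem 4, $D(\varepsilon)\le C\varepsilon^{-d/\gamma}$ for $0<\varepsilon\le2$.*

*Proof.* Take an $\varepsilon$-free sequence and put $z_j=\phi(y_{t_j})$. Since (10) is strict and $\mathcal H_d^\gamma$ is convex and symmetric, we may take $f_j=F_j\circ\phi$ with $F_j\in2\mathcal H_d^\gamma$. Let $k\ge0$ be least with $2^{1-k\gamma}\le\varepsilon$. The functions $g_j=F_j/F_j(z_j)$ satisfy

$$g_j(z_j)=1,\qquad\sum_{l<j}g_j(z_l)^2\le1,\qquad|g_j|\le2^{k\gamma}.$$

On each subcube of side $h$, the function $g_j$ is within $(2^kh)^\gamma$ of a polynomial.

Partition $[0,1]^d$ into $N=2^{kd}\le C\varepsilon^{-d/\gamma}$ dyadic cells. Consider a cell $Q$ just after it receives its first point. Its *type* is the least $i\in\{0,\dots,k-1\}$ such that the points so far occupy more than $C_12^{id-i/q}$ cells in its $i$th dyadic ancestor. If there is no such $i$, its type is $k$. A cell of type $i\ge1$ is among the first $C_12^{(i-1)(d-1/q)}$ cells occupied in its $(i-1)$th ancestor. Thus, for every $i\ge0$, at most $CN2^{-i/q}$ cells have type $i$.

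Let $z_j$ lie in a cell $Q$ of type $i$. We claim that

$$\sup_Q|g_j|\le3\cdot2^{i(\gamma+1)}.\tag{11}$$

For $i=k$ this follows from the global bound. For $i<k$, approximate $g_j$ within $2^{i\gamma}$ by a polynomial on the $i$th ancestor. At the points among $z_1,\dots,z_j$ in that ancestor, the polynomial is bounded by $1+2^{i\gamma}$. Lemma 14(1) then gives (11).

Choose an integer $m_i\le C(i+1)$ that exceeds the bound of Lemma 14(2) for $R=4\cdot2^{i(\gamma+1)}$. Split $Q$ into $b^d$ equal subcubes, where $b=\lceil(2\sqrt{m_i})^{1/\gamma}\rceil$. On each of them, $g_j$ is within $1/(2\sqrt{m_i})$ of a polynomial. If a subcube contained $m_i$ points, its first $m_i$ points and their polynomials would contradict Lemma 14(2). So $Q$ contains at most $m_ib^d\le C(i+1)^{1+d/(2\gamma)}$ points. Summing over types,

$$n\le CN\sum_{i\ge0}2^{-i/q}(i+1)^{1+d/(2\gamma)}\le CN.$$

□

*Proof of Theorem 4.* Lemmas 6, 13 and 15 give

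$$\mathrm{Reg}_\ell(T)\le C\int_0^2\min\big\{T,\ \sqrt T\,\varepsilon^{-d/(2\gamma)}\big\}\,d\varepsilon .$$

Splitting the integral at $\varepsilon=T^{-\gamma/d}$ yields the three upper bounds.

For the lower bound, fix a nonzero smooth $\psi$ with integral zero, $|\psi|\le1$, and compact support in $(0,1)^d$. Let $\psi_Q$ be its copy rescaled to the dyadic cube $Q$. Let $m$ be largest with $2^{md}\le T$, and consider all signed sums

$$c\sum_{k=0}^m2^{-k\gamma}\sum_{Q\text{ of side }2^{-k}}\pm\psi_Q .$$

On a cube of side $h$, the levels with $2^{-k}\le h$ total at most $Cch^\gamma$. Each other level has Taylor remainder at most $Cc\,2^{-k\gamma}(2^kh)^{\lfloor\gamma\rfloor+1}$. These remainders also total at most $Cch^\gamma$, because $\lfloor\gamma\rfloor+1>\gamma$. For small $c$, all the sums therefore belong to $\mathcal H_d^\gamma$.

Apply Lemma 8 with Lebesgue measure. At level $k\le m$, each variance $v$ equals $T2^{-kd}\int\psi^2$, which is bounded below. Hence

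$$V_T(\ell)\ge c\sqrt T\sum_{k=0}^m2^{k(d/2-\gamma)}.$$

This has the stated order in each of the three cases. □
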